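# Co-Clustering from Censoring Indicators Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The censored Gaussian latent block model is known to be identifiable when every cell has a range in which it is reported exactly. Qualitative assays have no such range and record only whether a measurement exceeds a detection limit. We determine which arrangements of limits identify the model from these indicators, for all class numbers at once. Rows and columns are divided into batches, and each pair of batches has one known limit. Limits that vary along one dimension never suffice, however many are used. Limits that vary along both dimensions suffice unless their cross-ratios are ratios of squared distances in two finite groups of quaternions, and we decide these exceptional cases as well. With two batches on each side and rational limits, exactly eleven values of the cross-ratio fail. When the four limits interlace, identification is Lipschitz stable with a constant that does not depend on the class numbers.

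## 1 Introduction

The Gaussian latent block model partitions the rows and columns of a matrix and gives each block a mean and a variance (Govaert and Nadif, 2003). Fang, Liu and Zhang (2026) extended it to cells with known detection limits and proved that censoring preserves identifiability. Their proof continues the density analytically from an interval of exact reports. They also observed that a censoring indicator by itself has Fisher information of rank one. This leaves open the case in which every report is an indicator. Two limits determine a Gaussian distribution, but a cell is tested at only one limit, and its block is unknown. We ask which arrangements of limits allow the results at different limits to be assigned to the correct blocks.

Identifiability results for binary block models recover detection probabilities (Allman, Matias and Rhodes, 2011; Keribin et al., 2015), and these do not separate a mean from a variance. A similar loss of scale occurs in one-bit matrix completion (Matsuda, 2026). Tai and Aragam (2023) learn censored Gaussian mixtures using exact values in an interval, and Chen and Yang (2026) cluster a two-component mixture from one-bit data.

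The closest results come from discrete tomography. With one row class and one limit per column, the column classes are weighted points in a plane, and each limit reveals one projection of them. Any $L+1$ projections determine $L$ points (Rényi, 1952; Heppes, 1956). Well-chosen directions do better, but their number must still grow with $L$ (Matoušek, Přívětivý and Škovroň, 2008). Four directions can suffice under a convexity assumption (Gardner and McMullen, 1980). For convex lattice sets, Gardner and Gritzmann (1997) found the exceptional cross-ratios $4/3,3/2,2,3,4$. The same numbers appear below. We assume no convexity, and use the fact that relabeling rows commutes with relabeling columns.

Our contributions are as follows. First, we give a necessary and sufficient condition for an arbitrary batch layout to identify the parameters. In particular, a fixed number of limits can serve for all class numbers. Second, for layouts without ties, we show that the partitions are identified exactly when the cross-ratios of the limits do not come from finite quaternion groups. Third, we determine which tie-free $2\times2$ layouts are stable uniformly in the class numbers and derive an estimation rate. The positive results also allow different blocks to share a distribution, which Fang, Liu and Zhang exclude.

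Section 2 introduces the model and treats one-way layouts and ties. Section 3 gives the classification and the stability theorem. Section 4 presents examples, and Section 5 discusses the scope of the results. Proofs are in the Supplementary Appendix.

## 2 Latent block model with indicator reports

### 2.1 Batches and layouts

Row labels $Z_i\in\{1,\dots,K\}$ and column labels $W_j\in\{1,\dots,L\}$ are independent, with class proportions $\pi$ and $\rho$. Given the labels, the cells are independent and $Y_{ij}\sim\mathcal N(\mu_{Z_iW_j},\sigma^2_{Z_iW_j})$. We encode the block parameters in the matrix-valued affine function

$$F(t)=\left(\frac{t-\mu_{k\ell}}{\sigma_{k\ell}}\right)_{k,\ell}.$$

Every matrix of affine functions with positive slopes arises in this way. Put $\theta=(\pi,\rho,F)$, and write $\theta\sim\tilde\theta$ when two models differ only by permutations of the row labels and of the column labels.

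**Assumption 1 (Reduced models).** All class proportions are positive. No two rows of $F$ are equal as functions of $t$, and no two columns are.

Any model can be reduced by deleting empty classes and merging identical ones.

**Assumption 2 (Batch design).** There are $A$ known row batches and $B$ known column batches, each of size $N$, fixed independently of the labels. A cell in row batch $a$ and column batch $b$ is reported as $D_{ij}=\mathbb I\{Y_{ij}\le c_{ab}\}$, where $c_{ab}\in\mathbb R$ is known.

The matrix $c=(c_{ab})$ is the *layout*. A cell of block $(k,\ell)$ has $D_{ij}=1$ with probability $\Phi\{F_{k\ell}(c_{ab})\}$. We merge batches with identical limits, so the rows of $c$ are distinct and so are its columns.

### 2.2 Identifiability and matchings

The following definitions refer to all pairs of reduced models, with arbitrary and possibly different class numbers.

A layout *identifies the parameters* if equality of the laws of $D$ for every $N$ implies $\theta\sim\tilde\theta$. For given class numbers, one sufficiently large $N$ is then enough. This follows from Hilbert's basis theorem, since the laws are polynomial in the class proportions and cell probabilities.

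A layout *identifies the partitions* if equality of the conditional laws of $D$ under $(\theta,z,w)$ and $(\tilde\theta,\tilde z,\tilde w)$ implies that the labels define the same row and column partitions. Here every class is required to occur in every batch.

Both notions concern relations between the classes of the two models. A *matching* consists of relations $R_a$ between their row classes and $R'_b$ between their column classes, each involving every class on both sides, such that

$$F_{k\ell}(c_{ab})=\tilde F_{\tilde k\tilde\ell}(c_{ab})\qquad\text{for all }(k,\tilde k)\in R_a,\ (\ell,\tilde\ell)\in R'_b. \tag{1}$$

Two conditional laws agree exactly when the label pairs occurring within the batches form a matching. A matching is *weighted* if each $R_a$ is the support of a coupling of $\pi$ and $\tilde\pi$, and each $R'_b$ is the support of a coupling of $\rho$ and $\tilde\rho$.

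**Lemma 1 (Matchings).** *The laws of $D$ agree for every $N$ if and only if a weighted matching exists. In any matching, $R_a$ is a bijection whenever row $a$ of the layout is not constant, and likewise for columns.*

The first assertion is a batchwise version of the uniqueness theorem for weighted graphs (Lovász, 2006). Section A.1 contains a proof.

### 2.3 One-way layouts and ties

A *tie* is a limit that occurs twice in one row or twice in one column of the layout.

**Proposition 1 (One-way layouts and ties).** *A layout with $A=1$ or $B=1$ does not identify the parameters. A layout with a tie identifies the parameters.*

For example, $\begin{pmatrix}0&0\\0&1\end{pmatrix}$ identifies every model with only two limits. The proof is in Section A.2.

## 3 Classification of tie-free layouts

### 3.1 Cross-ratios and resonance

From now on, $A,B\ge2$ and the layout has no ties. For $a\ne a'$ and $b\ne b'$, define the finite, nonzero cross-ratio

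$$\chi(a,a';b,b')=\frac{(c_{ab}-c_{a'b})(c_{a'b'}-c_{ab'})}{(c_{ab}-c_{ab'})(c_{a'b'}-c_{a'b})}.$$

Let $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$ be the quaternions, so that $\mathbf jz=\bar z\mathbf j$ for $z\in\mathbb C$. The unit quaternions form the group $SU(2)$. We use two classical facts (Conway and Smith, 2003).

- Every rotation of $\mathbb H=\mathbb R^4$ has the form $x\mapsto gxh$ for unit quaternions $g,h$.
- A finite group of unit quaternions is cyclic, binary dihedral, or conjugate to one of three groups of orders 24, 48 and 120. A cyclic group lies on a great circle, and a binary dihedral group lies on two orthogonal great circles.

Call the layout *resonant* if there are distinct elements $p_1,\dots,p_A$ of a finite group of unit quaternions, and distinct elements $q_1,\dots,q_B$ of a second such group, for which

$$\chi(a,a';b,b')=\frac{|p_a-p_{a'}|^2}{|q_b-q_{b'}|^2}\qquad\text{for all }a\ne a',\ b\ne b'. \tag{2}$$

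**Theorem 1 (Resonance criterion).** *A tie-free layout with $A,B\ge2$ identifies the partitions if and only if it is not resonant. In that case it also identifies the parameters.*

The right side of (2) takes countably many values, so almost every two-way layout identifies every model. One negative cross-ratio is enough.

Additive layouts $c_{ab}=x_a+y_b$ arise on the logarithmic scale when sample dilutions are crossed with assay limits. They are never resonant if $A\ge3$ and $B\ge2$, because (2) would make three points of a sphere collinear. Three dilutions and two assay limits therefore always suffice.

### 3.2 Parameters under resonant layouts

A *circular form* of the layout consists of a nonreal number $\zeta$ and unit complex numbers $u_a,v_b$ such that, with $e(t)=t-\zeta$,

$$u_a\,\overline{e(c_{ab})}=e(c_{ab})\,v_b\qquad\text{for all }a,b. \tag{3}$$

Equivalently, $c_{ab}=\operatorname{Re}\zeta+\operatorname{Im}\zeta\cdot\cot(\alpha_a+\beta_b)$ for suitable angles. Given a circular form and a radius $0<r\le1$, put

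$$p_a(r)=ru_a+\sqrt{1-r^2}\,\mathbf j,\qquad q_b(r)=rv_b+\sqrt{1-r^2}\,\mathbf j.$$

Let $\mathcal R$ be the set of radii for which the elements $p_1(r)^{-1}p_a(r)$ generate a finite group and the elements $q_1(r)^{-1}q_b(r)$ do too. Thus $1\in\mathcal R$ means that all $u_a/u_1$ and $v_b/v_1$ are roots of unity.

**Lemma 2 (Circular form).** *Every resonant layout has a circular form with $\mathcal R\ne\emptyset$. It can be chosen so that $1\in\mathcal R$ if $A=B=2$ or $\max(A,B)>120$, and so that $\mathcal R$ is finite if $1\notin\mathcal R$.*

When $\mathcal R$ is finite, set $\mathbf p_a=(p_a(r))_{r\in\mathcal R}$, with multiplication taken coordinatewise. Let $\mathcal P$ be the finite coset $\mathbf p_1\langle\mathbf p_1^{-1}\mathbf p_a:a\le A\rangle$, and define $\mathcal Q$ from the $q_b(r)$ in the same way.

**Theorem 2 (Resonant layouts).** *Take a resonant layout with a circular form as in Lemma 2.*

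*(a) If $1\in\mathcal R$, the layout does not identify the parameters.*

*(b) If $1\notin\mathcal R$, it identifies the parameters if and only if some element of $\mathcal P\cap\mathcal Q$ has all its coordinates in $\mathbb C\mathbf j$.*

Proposition 1 and Theorems 1 and 2 together decide parameter identifiability for every layout. Sections A.3 to A.6 prove Lemma 2 and the two theorems. The smallest case is explicit.

**Corollary 1 (Two batches on each side).** *Let $\chi=\chi(1,2;1,2)$ for a tie-free $2\times2$ layout. The parameters and the partitions are identified unless*

$$\chi=\frac{\sin^2(\pi x)}{\sin^2(\pi y)}\qquad\text{for some }x,y\in\mathbb Q\setminus\mathbb Z,$$

*in which case neither is identified. The rational numbers of this form are*

$$\tfrac14,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ 1,\ \tfrac43,\ \tfrac32,\ 2,\ 3,\ 4.$$

The proof is in Section A.7.

### 3.3 Stability and estimation

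The exceptional cross-ratios are dense in $(0,\infty)$, so it is natural to ask when identification is stable. For a coupling $\gamma$ of $\pi,\tilde\pi$ and a coupling $\gamma'$ of $\rho,\tilde\rho$, define

$$E_t(\gamma,\gamma')=\sum_{k,\tilde k,\ell,\tilde\ell}\gamma(k,\tilde k)\gamma'(\ell,\tilde\ell)\{F_{k\ell}(t)-\tilde F_{\tilde k\tilde\ell}(t)\}^2,$$

and put

$$d^2(\theta,\tilde\theta)=\min_{\gamma,\gamma'}\{E_0(\gamma,\gamma')+E_1(\gamma,\gamma')\},\qquad d_c^2(\theta,\tilde\theta)=\min_{(\gamma_a),(\gamma'_b)}\sum_{a,b}E_{c_{ab}}(\gamma_a,\gamma'_b).$$

The distance $d$ compares means and variances under one alignment of the classes. The distance $d_c$ compares only the probits of the cell probabilities, and allows a separate alignment in each batch.

A $2\times2$ layout has $\chi<0$ when exactly one of $c_{12},c_{21}$ lies between $c_{11}$ and $c_{22}$. We then say that the limits *interlace*.

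**Theorem 3 (Uniform stability).** *Consider a tie-free $2\times2$ layout.*

*(a) If $\chi<0$, then $d(\theta,\tilde\theta)\le C\,d_c(\theta,\tilde\theta)$ for all models, where $C$ depends only on the layout.*

*(b) If $\chi>0$, there are models $\theta_n,\tilde\theta_n$, with block parameters in a fixed compact set, such that $d_c(\theta_n,\tilde\theta_n)\to0$ and $\liminf d(\theta_n,\tilde\theta_n)>0$.*

**Corollary 2 (Estimation from indicators).** *Suppose the limits interlace, $K,L\le K_0\le N$, and $|F_{k\ell}(c_{ab})|\le F_{\max}$. There is an estimator based on $D$ with*

$$\mathrm E\,d^2(\hat\theta,\theta)\le C\sqrt{K_0/N},$$

*where $C$ depends only on the layout and $F_{\max}$.*

No separation of the classes and no lower bound on their proportions is needed. The rate has the order that is minimax for step graphons (Klopp, Tsybakov and Verzelen, 2017). Both results are proved in Section A.8.

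## 4 Examples

### 4.1 Two arrangements of the same four limits

The layout $\begin{pmatrix}0&1\\3&2\end{pmatrix}$ has $\chi=-3$ and stably identifies every model. The layout $\begin{pmatrix}0&3\\2&1\end{pmatrix}$ has $\chi=4/3$ and already fails for $K=2$, $L=3$.

To see this, take uniform proportions and $F_{k\ell}(t)=4t+(-1)^kg_\ell(t)$. Define $\tilde F$ in the same way from $\tilde g$, where

$$g=(t-4,\ 2t-1,\ 5-3t),\qquad \tilde g=(3t-4,\ -t-1,\ 5-2t).$$

| Batches $(a,b)$ | Limit | $g$ | $\tilde g$ | Relabeling |
|---|---|---|---|---|
| $(1,1)$ | 0 | $(-4,-1,5)$ | $(-4,-1,5)$ | none |
| $(1,2)$ | 3 | $(-1,5,-4)$ | $(5,-4,-1)$ | shift columns |
| $(2,1)$ | 2 | $(-2,3,-1)$ | $(2,-3,1)$ | swap rows |
| $(2,2)$ | 1 | $(-3,1,2)$ | $(-1,-2,3)$ | both |

The indicator laws agree for every matrix size. The models are not equivalent, since the block of slope 5 is $5t-4$ in one and $5t+1$ in the other. Each model has six distinct blocks, so the failure persists under the distinct-block assumption of Fang, Liu and Zhang.

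### 4.2 Identified parameters with unidentified partitions

The $3\times2$ layout with rows $(2,-4)$, $(8,-1)$ and $(-4,2)$ has cross-ratios $1/3$, $1$ and $2/3$ for the row pairs $12$, $13$ and $23$. It satisfies (2) with $q=(1,e^{2\pi\mathbf i/3})$ and

$$p=\left(1,\ \tfrac12(1+\mathbf i+\mathbf j+\mathbf k),\ \tfrac12(-1+\mathbf i+\mathbf j-\mathbf k)\right),$$

whose entries lie in the group of order 24. They form a right triangle, so $u_3=-u_1$, and then $v_2=-v_1$.

Every solution of (2) has $|p_1-p_3|^2=3|p_1-p_2|^2$. By the calculation in Section A.7, this forces $|p_1-p_3|^2=3$. Hence $\mathcal R=\{\sqrt3/2\}$. Direct multiplication gives $\mathbf p_1\mathbf p_3^{-1}\mathbf p_1=\mathbf q_1\mathbf q_2^{-1}\mathbf q_1=-\mathbf j$. This layout therefore identifies the parameters but not the partitions.

## 5 Discussion

Exact reports are not needed to identify a Gaussian latent block model. The arrangement of the limits decides whether indicators can replace them. Among tie-free $2\times2$ layouts, the interlaced ones are exactly those that remain stable as the class numbers grow. The identifiability proofs use only that $\Phi$ is known and strictly increasing, so they also apply to location–scale families such as the logistic.

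The negative results refer to reduced models with unrestricted class numbers. A resonant layout may still identify a smaller family, such as models with few classes or with distinct blocks. We have not classified partition identifiability in layouts with ties, treated unmeasured pairs of batches, or determined the smallest sufficient batch size.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2011). Parameter identifiability in a class of random graph mixture models. *J. Statist. Plann. Inference* 141, 1719–1736.

Chen, J. and Yang, Y. (2026). One-bit clustering for two component sub-Gaussian mixture models. arXiv:2606.21873.

Conway, J. H. and Smith, D. A. (2003). *On Quaternions and Octonions*. A K Peters.

Fang, K., Liu, M. and Zhang, Q. (2026). Model-based co-clustering for censored data. arXiv:2611.01253.

Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. *J. Mach. Learn. Res.* 17.

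Gardner, R. J. and Gritzmann, P. (1997). Discrete tomography: determination of finite sets by X-rays. *Trans. Amer. Math. Soc.* 349, 2271–2295.

Gardner, R. J. and McMullen, P. (1980). On Hammer's X-ray problem. *J. London Math. Soc.* 21, 171–175.

Govaert, G. and Nadif, M. (2003). Clustering with block mixture models. *Pattern Recognition* 36, 463–473.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.* 7, 403–410.

Keribin, C., Brault, V., Celeux, G. and Govaert, G. (2015). Estimation and selection for the latent block model on categorical data. *Stat. Comput.* 25, 1201–1216.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45, 316–354.

Lovász, L. (2006). The rank of connection matrices and the dimension of graph algebras. *European J. Combin.* 27, 962–970.

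Matoušek, J., Přívětivý, A. and Škovroň, P. (2008). How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 1605–1623.

Matsuda, T. (2026). Empirical Bayes 1-bit matrix completion. arXiv:2605.09509.

Rényi, A. (1952). On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* 3, 131–142.

Tai, W. M. and Aragam, B. (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

## Supplementary Appendix

### A.1 Proof of Lemma 1

Given a weighted matching, draw the labels of the two models from its couplings. All cell probabilities then agree, so the laws agree.

Conversely, suppose the laws agree for every $N$. Then the arrays with infinite batches have the same law. Call two rows of batch $a$ *alike* if their labels $k,k'$ satisfy $F_{k\ell}(c_{ab})=F_{k'\ell}(c_{ab})$ for all $b,\ell$. For distinct rows $i,h$ of batch $a$, the average of $D_{ij}D_{hj}$ over column batch $b$ converges almost surely to

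$$\sum_\ell\rho_\ell\,\Phi\{F_{Z_i\ell}(c_{ab})\}\,\Phi\{F_{Z_h\ell}(c_{ab})\}.$$

Rows $i,i'$ are alike exactly when these limits coincide for all $b$ and all $h\notin\{i,i'\}$. For the nontrivial direction, take one $h$ with label $Z_i$ and another with label $Z_{i'}$, and subtract to obtain a vanishing sum of squares.

The array thus determines the groups of alike rows, and similarly those of alike columns. By the law of large numbers it also determines their frequencies and the cell probability for each pair of groups. An array typical for both models gives bijections between their groups that preserve these quantities. Coupling the labels independently within corresponding groups gives a weighted matching.

Finally, if $(k,\tilde k),(k',\tilde k)\in R_a$, then (1) gives $F_{k\ell}(c_{ab})=F_{k'\ell}(c_{ab})$ for all $b,\ell$. If row $a$ contains two different limits, these affine functions coincide, so $k=k'$ by Assumption 1. The argument is symmetric in the two models, and in rows and columns. ∎

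### A.2 Proof of Proposition 1

For $A=1$ we use the classical cube construction of discrete tomography. Take $K=1$, and for $J\subset\{1,\dots,B\}$ put

$$F_J(t)=t+\sum_{b\in J}2^b(t-c_{1b}).$$

The slopes are positive and distinct. Let the column classes of $\theta$ be the even subsets and those of $\tilde\theta$ the odd subsets, with uniform proportions. Adding or removing $b$ preserves $F_J(c_{1b})$. This gives a weighted matching of inequivalent models. The case $B=1$ is symmetric.

Now suppose there is a tie, say in a row. The columns of $c$ are distinct, so after reordering we have $c_{11}=c_{12}=t_0$, $c_{21}\ne c_{22}$ and $c_{22}\ne t_0$. Take a weighted matching. By Lemma 1 we may relabel $\tilde\theta$ so that $R_2$ and $R'_2$ are identities. Then the class proportions agree and $\tilde F(c_{22})=F(c_{22})$. For $(k,\tilde k)\in R_1$ and $(\ell,\ell')\in R'_1$,

$$\tilde F_{\tilde k\ell}(t_0)=F_{k\ell}(t_0)=\tilde F_{\tilde k\ell'}(t_0)=F_{k\ell'}(t_0).$$

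Thus columns $\ell$ and $\ell'$ agree in $F(t_0)$, and also in $\tilde F(t_0)$.

If $c_{21}=t_0$, equation (1) for the batches $(2,1)$ now gives $\tilde F(t_0)=F(t_0)$. Hence $\tilde F=F$.

Otherwise $R'_1$ is a permutation. Its operator $T$ fixes $F(t_0)$ and $\tilde F(t_0)$, and $\tilde F(c_{21})=TF(c_{21})$. Let $\Pi$ be the orthogonal projection onto the matrices fixed by $T$. Then $\Pi(\tilde F-F)$ vanishes at $c_{21}$ and $c_{22}$, while $(I-\Pi)(\tilde F-F)$ vanishes at $t_0$ and $c_{22}$. Both functions are affine, so again $\tilde F=F$. ∎

### A.3 Irreducible solutions

In a tie-free layout every relation of a matching is a bijection. After relabeling $\tilde\theta$, equation (1) becomes

$$\tilde F(c_{ab})=S_aT_bF(c_{ab}),\qquad S_1=T_1=I, \tag{A1}$$

where $S_a$ permutes rows and $T_b$ permutes columns. Decompose $\mathbb C^K$ into irreducible representations $V$ of the group generated by the $S_a$. Decompose $\mathbb C^L$ into irreducible representations $W$ of the group generated by the $T_b$. Equation (A1) holds separately on each summand $V\otimes W$, and there $F$ determines $\tilde F$.

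We need one determinant. Let $(t_1,\dots,t_4)=(c_{ab},c_{a'b},c_{ab'},c_{a'b'})$ and $(\lambda_1,\dots,\lambda_4)=(1,z,w,zw)$, with $|z|=|w|=1$. Up to sign, the matrix with rows $(t_h,1,\lambda_ht_h,\lambda_h)$ has determinant

$$(t_1-t_2)(t_4-t_3)(\lambda_1-\lambda_3)(\lambda_4-\lambda_2)-(t_1-t_3)(t_4-t_2)(\lambda_1-\lambda_2)(\lambda_4-\lambda_3).$$

Since $(1-z)^2=-z|1-z|^2$, and likewise for $w$, its modulus is

$$|(t_1-t_3)(t_4-t_2)|\cdot\Big|\,|1-z|^2-\chi(a,a';b,b')\,|1-w|^2\Big|. \tag{A2}$$

**Lemma 3 (Irreducible solutions).** *Suppose (A1) has a solution in $V\otimes W$ with $F\ne0$. Then $\dim V,\dim W\le2$, and $S_a,T_b$ act as elements $p_a,q_b$ of $U(1)$ or $SU(2)$. Either both representations are trivial, or these elements are distinct and satisfy (2). If $\dim V=2$, the solution is unique up to a scalar.*

**Proof.** Expand $F$ and $\tilde F$ along an eigenbasis of $T_2$ in $W$. At an eigenvector with eigenvalue $w$, the coefficients are affine maps $f,\tilde f:\mathbb R\to V$ satisfying

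$$\tilde f(c_{a1})=S_af(c_{a1}),\qquad\tilde f(c_{a2})=wS_af(c_{a2}).$$

Because $c_{a1}\ne c_{a2}$, every $S_a$ maps the span of the values of $f$ onto that of $\tilde f$. Since $S_1=I$, this span is invariant. Irreducibility gives:

$$\text{either }f=0\text{, or the values of }f\text{ span }V. \tag{A3}$$

Hence $\dim V\le2$. Suppose $\dim V=2$ and $f\ne0$. Taking determinants and cancelling $c_{a2}-c_{a1}$ gives

$$\det(\tilde f(0),\tilde f(1))=w\det(S_a)\det(f(0),f(1)).$$

So $\det S_a$ does not depend on $a$ and equals 1. The same arguments apply to $W$.

Fix $a\ne a'$ and $b\ne b'$. Expand $F$ and $S_a^{-1}T_b^{-1}\tilde F$ in a joint eigenbasis of $S_a^{-1}S_{a'}$ and $T_b^{-1}T_{b'}$. At some eigenvector, with eigenvalues $z,w$, we obtain scalar affine functions $f\ne0$ and $f^*$ with $f^*(t_h)=\lambda_hf(t_h)$ for $h=1,\dots,4$. Thus (A2) vanishes.

In both $U(1)$ and $SU(2)$ we have $|1-z|=|p_a-p_{a'}|$ and $|1-w|=|q_b-q_{b'}|$. Therefore

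$$|p_a-p_{a'}|^2=\chi(a,a';b,b')\,|q_b-q_{b'}|^2.$$

All cross-ratios are finite and nonzero, so either all these distances vanish or none does.

For uniqueness, let $\dim V=2$ and fix one eigenvector of $T_2$. By (A3), the matrices $(f(0),f(1))$ arising from solutions form a complex vector space whose nonzero elements are invertible. Such a space has dimension at most one. If there were two independent solutions, some nonzero solution would therefore have coefficient zero at this eigenvector. Its $F$ would take values in $V\otimes W'$ for a proper subspace $W'$. This contradicts (A3) with rows and columns exchanged. ∎

### A.4 Proof of Lemma 2

Möbius maps preserve cross-ratios. Those carrying the extended real line to the unit circle are the unimodular multiples of $e(t)/\overline{e(t)}$. It is therefore enough to find such a map $m$ with $m(c_{ab})=u_a\bar v_b$.

*The case $A=B=2$.* We construct a circular form for every $\chi>0$. We have $\chi=1$ exactly when $c_{11}=c_{22}$ or $c_{12}=c_{21}$.

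If $\chi\ne1$, choose unit numbers $z,w\ne1$ with $|1-z|^2=\chi|1-w|^2$. Under resonance, take them to be eigenvalues of $p_1^{-1}p_2$ and $q_1^{-1}q_2$, which are roots of unity. The points $1,z,w,zw$ are distinct and have cross-ratio $\chi$. Some $m$ therefore sends $c_{11},c_{21},c_{12},c_{22}$ to them.

If $\chi=1$, at most three values of $m$ are prescribed. Use $z=\bar w=e^{2\pi\mathbf i/3}$ if only $c_{11}=c_{22}$ holds, $z=w=e^{2\pi\mathbf i/3}$ if only $c_{12}=c_{21}$ holds, and $z=w=-1$ if both hold. In every resonant case, $1\in\mathcal R$.

*The case $A\ge3$.* The case $B\ge3$ follows by transposition. Let $r\in(0,1]$ be the circumradius of $p_1,p_2,p_3$. Choose unit numbers $u_1,u_2,u_3$ with $|p_a-p_{a'}|=r|u_a-u_{a'}|$. Define $m$ by $m(c_{a1})=u_a$ for $a\le3$, and set $u_a=m(c_{a1})=e^{2\mathbf i\alpha_a}$ for all $a$.

Fix $b\ne1$. Write $m(c_{ab})=u_ae^{2\mathbf i\beta_a}$, $\kappa_a=\cot\beta_a$ and $\delta=|q_1-q_b|$. We must show that $\kappa_a$ does not depend on $a$. With $\Delta=\alpha_a-\alpha_{a'}$,

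$$\chi(a,a';1,b)=\frac{\sin\Delta\,\sin(\Delta+\beta_a-\beta_{a'})}{\sin\beta_a\sin\beta_{a'}}=\sin^2\!\Delta\,\{1+\kappa_a\kappa_{a'}+(\kappa_{a'}-\kappa_a)\cot\Delta\}. \tag{A4}$$

For distinct $a,a'\le3$, equation (2) becomes

$$\kappa_a\kappa_{a'}+(\kappa_{a'}-\kappa_a)\cot(\alpha_a-\alpha_{a'})=\Lambda,\qquad\Lambda=4r^2/\delta^2-1>-1.$$

Suppose $\kappa_1,\kappa_2,\kappa_3$ are distinct. Then $X_{aa'}=\cot(\alpha_a-\alpha_{a'})$ equals $(\Lambda-\kappa_a\kappa_{a'})/(\kappa_{a'}-\kappa_a)$, and expansion gives

$$X_{12}X_{23}+X_{23}X_{31}+X_{31}X_{12}=-\Lambda.$$

For cotangents of three angles with sum zero, the left side is 1. This contradicts $\Lambda>-1$.

So two of them agree, say $\kappa_1=\kappa_2$. Then $\Lambda=\kappa_1^2$, and

$$(\kappa_3-\kappa_1)\{\kappa_1+\cot(\alpha_a-\alpha_3)\}=0\qquad(a=1,2).$$

The two cotangents differ, so $\kappa_3=\kappa_1$.

For the other rows, put $n_a=(u_a(\kappa_a+\mathbf i),\kappa_a)\in\mathbb C\times\mathbb R$ and $Q(\xi,\kappa)=|\xi|^2-\kappa^2$. Expanding and using (A4),

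$$Q(n_a-n_{a'})=4\chi(a,a';1,b)=4|p_a-p_{a'}|^2/\delta^2.$$

By polarization, $Q$ is nonnegative on the span of the differences $n_a-n_1$. The first three points show that this span contains $\mathbb C\times\{0\}$. It can be no larger, because $Q$ is indefinite. Hence all $\kappa_a$ agree, and we have a circular form.

*The radii.* In this form, $\chi(a,a';b,b')=|u_a-u_{a'}|^2/|v_b-v_{b'}|^2$. Every solution of (2) therefore satisfies

$$|p_a-p_{a'}|=r|u_a-u_{a'}|,\qquad|q_b-q_{b'}|=r|v_b-v_{b'}|$$

for a common $r$. This $r$ is the circumradius of three points on the unit sphere, so $r\le1$.

The unit vectors $p_a$ and $p_a(r)$ have the same Gram matrix and are related by an orthogonal map. The $p_a(r)$ lie in a hyperplane through the origin, so the map can be chosen to be a rotation. Thus

$$p_1(r)^{-1}p_a(r)=h^{-1}(p_1^{-1}p_a)h\quad\text{for one unit quaternion }h\text{ and all }a, \tag{A5}$$

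and likewise for the $q_b$. It follows that $r\in\mathcal R$.

If $r\in\mathcal R$ and $r<1$, the points $p_1(r)^{-1}p_a(r)$ lie on a circle that is not a great circle. It contains at most four points of a cyclic or binary dihedral group, so $A\le120$. Similarly $B\le120$. The triangle formed by the first three points either has a side $\sqrt2$, in the binary dihedral case, or lies in one of the three exceptional groups. Its sides are $r|u_a-u_{a'}|$, so only finitely many such $r$ occur. ∎

### A.5 Construction of indistinguishable models

**Lemma 4 (Construction).** *Take a circular form and a finite nonempty set $\mathcal R_0\subset\mathcal R$. Define $\mathbf p_a,\mathbf q_b,\mathcal P,\mathcal Q$ using the coordinates in $\mathcal R_0$. There are reduced models with a weighted matching in which $R_1\ne R_2$. They are inequivalent unless an element of $\mathcal P\cap\mathcal Q$ has all coordinates in $\mathbb C\mathbf j$.*

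**Proof.** From (3) and $\mathbf j\bar e=e\mathbf j$,

$$p_a(r)\,\overline{e(c_{ab})}=e(c_{ab})\,q_b(r). \tag{A6}$$

Regard $\mathbb H^{\mathcal R_0}$ as a Euclidean space of dimension $s=4|\mathcal R_0|$. Choose a set $X_0$ of $s|\mathcal P|$ vectors with distinct norms, any $s$ of which are linearly independent. Let the row classes of $\theta$ and $\tilde\theta$ be

$$X=\mathbf p_1^{-1}\mathcal PX_0,\qquad\tilde X=\mathcal PX_0,$$

with class proportions proportional to the norm. Left multiplication by each $\mathbf p_a$ is a bijection $X\to\tilde X$ that preserves proportions. These bijections differ for different $a$. Define column classes $Y,\tilde Y$ from $\mathcal Q$ in the same way. Put

$$F_{xy}(t)=Mt+\langle x,\overline{e(t)}\,y\rangle,\qquad\tilde F_{xy}(t)=Mt+\langle x,e(t)\,y\rangle,$$

with $M$ large enough to make all slopes positive. The four class sets span the space, so both models are reduced. By (A6), $\tilde F_{\mathbf p_ax,\mathbf q_by}(c_{ab})=F_{xy}(c_{ab})$, which is the required matching.

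Suppose that bijections $\varphi:X\to\tilde X$ and $\psi:Y\to\tilde Y$ give an equivalence. The values $e(t)$ span $\mathbb C$ over $\mathbb R$, so

$$\langle\varphi(x),\xi\,\psi(y)\rangle=\langle x,\bar\xi\,y\rangle\qquad\text{for all }\xi\in\mathbb C.$$

Taking $\xi=1$ shows that $\varphi$ and $\psi$ preserve linear relations, so they extend to linear maps. They also preserve norms, because they preserve proportions. Hence $\varphi(x)\in\mathcal Px$ for $x\in X_0$.

By the pigeonhole principle, $\varphi$ agrees with a single $\mathbf p\in\mathcal P$ on $s$ elements of $X_0$, and hence everywhere. Likewise $\psi$ is multiplication by some $\mathbf q\in\mathcal Q$. Thus $\mathbf p^{-1}\xi\mathbf q=\bar\xi$ for all $\xi\in\mathbb C$. The choice $\xi=1$ gives $\mathbf p=\mathbf q$. The choice $\xi=\mathbf i$ then places every coordinate in $\mathbb C\mathbf j$. ∎

### A.6 Proofs of Theorems 1 and 2

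**Theorem 1.** Suppose the layout is not resonant, and take any matching. By Lemma 3, $F$ vanishes on every summand $V\otimes W$ except those with both factors trivial. So $S_aF=F=T_bF$. Assumption 1 gives $S_a=T_b=I$, and (A1) gives $\tilde F=F$. The partitions therefore coincide. If the matching is weighted, the proportions agree as well.

If the layout is resonant, Lemmas 2 and 4 give a matching with $R_1\ne R_2$. Assign the label pairs in each batch according to this matching. The conditional laws then agree and the row partitions differ. ∎

**Theorem 2.** For (a), apply Lemma 4 with $\mathcal R_0=\{1\}$, for which $\mathcal P\subset\mathbb C$, and then Lemma 1. Necessity in (b) follows in the same way with $\mathcal R_0=\mathcal R$.

For sufficiency in (b), assume $A\ge3$ by symmetry. Let $\mathbf p\in\mathcal P\cap\mathcal Q$ have all coordinates in $\mathbb C\mathbf j$. Express $\mathbf p_1^{-1}\mathbf p$ as a word $\omega$ in the elements $\mathbf p_1^{-1}\mathbf p_a$. Express $\mathbf q_1^{-1}\mathbf p$ as a word $\omega'$ in the elements $\mathbf q_1^{-1}\mathbf q_b$. We claim that every matching satisfies

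$$\tilde F=\omega(S)\,\omega'(T)\,F. \tag{A7}$$

For a weighted matching these permutations preserve the proportions, so (A7) gives $\theta\sim\tilde\theta$.

For each $r\in\mathcal R$, define operators and functions with values in $\mathbb H$ by

$$S^\circ_a\xi=p_1(r)^{-1}p_a(r)\,\xi,\qquad T^\circ_b\xi=\xi\,q_b(r)^{-1}q_1(r),$$

$$F^\circ(t)=\overline{e(t)},\qquad\tilde F^\circ(t)=p_1(r)^{-1}e(t)\,q_1(r).$$

They satisfy (A1) by (A6). They also satisfy (A7), since $p\bar ep^{-1}=e$ for every unit $p\in\mathbb C\mathbf j$.

Now consider a summand $V\otimes W$ of an arbitrary matching. If $F$ vanishes there, or both factors are trivial, (A7) is immediate. Otherwise Lemma 3 gives a solution of (2), with a radius $r\in\mathcal R$. Since $r<1$, the $p_a$ do not lie on a great circle, so $\dim V=2$.

Under left and right multiplication, the complexification of $\mathbb H$ is $\mathbb C^2\otimes\mathbb C^2$. By (A5), it is isomorphic to $V\otimes W$ if $\dim W=2$, and to $(V\otimes W)\oplus(V\otimes\overline W)$ if $\dim W=1$. In the second case $W\not\cong\overline W$, because $0<|q_1-q_2|\le2r<2$. Complex conjugation then exchanges the two summands, so the real solution $(F^\circ,\tilde F^\circ)$ has a nonzero projection on each.

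In both cases we obtain a nonzero solution in $V\otimes W$ that satisfies (A7). By the uniqueness in Lemma 3, every solution there satisfies (A7). ∎

### A.7 Proof of Corollary 1

The distances between distinct elements of finite quaternion groups are exactly the numbers $|1-z|$, where $z\ne1$ is a root of unity. The first assertion follows from Theorem 1, Lemma 2 and Theorem 2(a).

Suppose $|1-z|^2=\chi|1-w|^2$ with $\chi$ rational and $z,w$ of orders $n,n'\ge2$. This identity is preserved by the Galois group of $\mathbb Q(z,w)$. The product of $1-z$ over the primitive $n$th roots is $p$ if $n$ is a power of a prime $p$, and is 1 otherwise. Taking geometric means over the Galois group gives

$$\chi=\frac{g(n)}{g(n')},\qquad g(n)=\begin{cases}p^{2/\varphi(n)},&n\text{ a power of }p,\\1,&\text{otherwise,}\end{cases}$$

where $\varphi$ is Euler's function.

We have $g(2)=4$, $g(3)=3$ and $g(4)=2$. For every other prime power, the exponent lies in $(0,1/2]$, and the prime and exponent together determine $n$. A rational quotient therefore requires $n=n'$ or $g(n),g(n')\in\{1,2,3,4\}$. These quotients are the eleven listed values. All occur, since $|1-z|^2=1,2,3,4$ for orders $6,4,3,2$. ∎

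### A.8 Proofs of Theorem 3 and Corollary 2

**Theorem 3(a).** Use $t_h,\lambda_h$ from Section A.3. We first show that, for complex affine functions $f,\tilde f$ and all unit $z,w$,

$$\sum_{t=0,1}|\tilde f(t)-f(t)|^2\le C\sum_{h=1}^4|\tilde f(t_h)-\lambda_hf(t_h)|^2. \tag{A8}$$

Put $\eta=|1-z|+|1-w|$. The case $\eta=0$ is immediate. Otherwise, the four residuals are obtained from the coefficients of $\tilde f-f$ and $\eta f$ by the matrix with rows

$$\left(t_h,\ 1,\ \frac{(1-\lambda_h)t_h}{\eta},\ \frac{1-\lambda_h}{\eta}\right).$$

Its entries are uniformly bounded. Its determinant has modulus (A2) divided by $\eta^2$, which is bounded away from zero because $\chi<0$. The inverse is therefore uniformly bounded, proving (A8).

Let $S_1,S_2$ be any unitary operators on the row space and $T_1,T_2$ any on the column space. Apply (A8) to the coordinates of $F$ and $S_1^{-1}T_1^{-1}\tilde F$ in a joint orthonormal eigenbasis of $S_1^{-1}S_2$ and $T_1^{-1}T_2$. With

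$$\mathcal E_t(S,T)=\|F(t)\|^2+\|\tilde F(t)\|^2-2\operatorname{Re}\langle\tilde F(t),STF(t)\rangle,$$

we obtain, for any affine matrix functions $F,\tilde F$,

$$\mathcal E_0(S_1,T_1)+\mathcal E_1(S_1,T_1)\le C\sum_{a,b}\mathcal E_{c_{ab}}(S_a,T_b). \tag{A9}$$

Both sides are affine in each of the four operators separately. Every contraction is an average of two unitary matrices, by the singular value decomposition. Hence (A9) also holds for contractions.

Apply (A9) to the matrices with entries $\sqrt{\pi_k\rho_\ell}\,F_{k\ell}$ and $\sqrt{\tilde\pi_k\tilde\rho_\ell}\,\tilde F_{k\ell}$, padded with zeros to a common size. Take

$$(S_a)_{\tilde kk}=\frac{\gamma_a(k,\tilde k)}{\sqrt{\pi_k\tilde\pi_{\tilde k}}},$$

and define $T_b$ from $\gamma'_b$ in the same way. These are contractions by the Cauchy–Schwarz inequality, and $\mathcal E_t(S_a,T_b)=E_t(\gamma_a,\gamma'_b)$. Choosing the couplings that attain $d_c$ proves (a).

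**Theorem 3(b).** Section A.4 supplies a circular form. Let $\Gamma=\begin{pmatrix}1&2\\3&4\mathbf i\end{pmatrix}$. Use row classes $(x,k)$ and column classes $(y,\ell)$ with uniform proportions, where $x,y$ are $n$th roots of unity and $k,\ell\in\{1,2\}$. For a large fixed $M$, give each block the function

$$Mt+\operatorname{Re}\{\overline{e(t)}\,U\},$$

where $U=\bar xy\Gamma_{k\ell}$ under $\theta_n$, and $U$ is the complex conjugate of this number under $\tilde\theta_n$.

By (3), multiplying $x$ by $u_a$ and $y$ by $v_b$ would match the values at $c_{ab}$ exactly. Using the nearest $n$th roots of unity gives $d_c=O(1/n)$.

Now fix any couplings $\gamma,\gamma'$, and draw two rows and two columns independently from them. Under $\theta_n$, the four numbers $U$ have moduli $\begin{pmatrix}1&2\\3&4\end{pmatrix}$ with probability $1/16$. On that event, $U_{11}\bar U_{12}\bar U_{21}U_{22}=24\mathbf i$.

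Under $\tilde\theta_n$, either one of the four moduli differs from these by at least 1, or the same product equals $-24\mathbf i$. So with probability at least $1/16$, some coupled pair of values $U$ differs by at least an absolute constant. Since $e(0)$ and $e(1)$ are linearly independent over $\mathbb R$, the distance $d$ is bounded away from zero. ∎

**Corollary 2.** Extend $d_c$ to arrays that have a separate weighted class set in each batch and an arbitrary probit for each pair of classes. Gluing couplings and applying Minkowski's inequality gives the triangle inequality.

Given the labels, $D$ is a $2N\times2N$ matrix of independent Bernoulli variables whose mean has at most $2K_0\times2K_0$ blocks. For such matrices, the least squares biclustering estimator has mean squared error per entry

$$O\{K_0^2/N^2+\log(2K_0)/N\}$$

(Gao et al., 2016). Clip this estimate to $[\Phi(-F_{\max}),\Phi(F_{\max})]$ and apply $\Phi^{-1}$, which is Lipschitz there. Regard the result as an array $\hat F$ with one class for each row and each column.

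In every batch, the empirical class proportions are within $\sqrt{K_0/N}$ of the true ones in expected total variation. The probits are bounded, so

$$\mathrm E\,d_c^2(\hat F,\theta)\le C\sqrt{K_0/N}.$$

Let $\hat\theta$ minimize $d_c(\hat F,\cdot)$ over Gaussian latent block models, to within $1/N$. Then $d_c(\hat\theta,\theta)\le2d_c(\hat F,\theta)+1/N$, and Theorem 3(a) completes the proof. ∎
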